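# Dimension Is the Only Coordinate-Free Entropy of Random Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Shannon entropy does not depend on how outcomes are named, but it is infinite for continuous data. Differential entropy can be finite, but it depends on coordinates. Ghosh and Motani asked for a measure with neither defect and proposed ID-Entropy, the average local intrinsic dimension. We determine all such measures. Let $H$ be a real-valued functional of bounded random vectors that vanishes on constants, is invariant under $C^1$ changes of coordinates, is submodular, and is additive on independent vectors. We prove that $H(X)$ is a fixed multiple of a generalized limit of $S(\lfloor 2^nX\rfloor)/n$, where $S$ is Shannon entropy, and that every such limit qualifies. No continuity or measurability of $H$ is assumed. Thus, up to a unit, $H$ is Rényi's information dimension whenever that exists, and ID-Entropy whenever local dimensions exist. The regularity of the coordinate changes matters. With Hölder maps of any exponent below one, only zero survives. With $C^\infty$ maps there are further solutions, but all agree with ID-Entropy on piecewise smooth data. In particular, the information in a hidden layer of a deterministic network whose input has a density must be its average Jacobian rank.

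## 1 Introduction and Motivation

We study which quantities can play the role of entropy for data that are repeatedly distorted, as in a neural network. Such a quantity should be finite, should not depend on coordinates, and should obey the basic rules of Shannon entropy.

Ghosh and Motani (2023) posed this problem and offered the expected local dimension as a solution. They worked with distributions on manifolds, and listed properties that include invariance under homeomorphisms and data processing inequalities. Two questions remain. Can these properties hold for all distributions? Is dimension one choice among many, or is it forced?

**Towards a Classification:** For finite alphabets the second question has a classical answer. Aczél, Forte and Ng (1974) showed that invariance under relabelling, subadditivity and additivity leave only combinations of the Shannon and Hartley entropies. Submodularity then excludes the Hartley term.

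Continuous spaces leave much more room. A distribution can be fractal, can behave differently at different points, and can oscillate from one scale to the next. A functional could depend on tangent directions, on the support, or on the fluctuations of local dimension. We show that three axioms remove all of these possibilities. The only remaining freedom is a unit and a rule for assigning a limit to a sequence that does not converge.

**Information in Deterministic Networks:** For a deterministic layer $T=f(X)$ with continuous input, Shannon's $I(X;T)$ is typically infinite (Amjad and Geiger 2020). This has prompted a search for finite replacements in the information bottleneck. Our results identify the only replacement that is coordinate-free and keeps Shannon's rules.

## 2 Contributions

1. **Complete Classification:** We find all finite, $C^1$-invariant, submodular and additive entropies of bounded random vectors (Theorem 1). This characterizes information dimension and ID-Entropy axiomatically.
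2. **Connection to Entropy Rate:** We obtain the corresponding classification for arbitrary finite-alphabet sources, without stationarity (Theorem 2).
3. **Limits of Robustness:** No nonzero entropy is invariant under homeomorphisms, or even under bi-Hölder maps of one exponent $\alpha<1$ (Theorem 3).
4. **Smooth Coordinates:** Under $C^\infty$ invariance, ID-Entropy is the smallest entropy, and the only one on piecewise smooth data. A second entropy exists on fractal data (Theorem 4).
5. **Bottleneck Criteria:** Every one of these entropies measures a hidden layer by its average Jacobian rank (Corollary 4.1).

All proofs are in the Appendix.

## 3 Entropy on Continuous Spaces: A Classification

### 3.1 Assumptions and Definitions

A random vector (RV) is a bounded random element of some $\mathbb R^d$. Nothing else is assumed about its law. Logarithms are in base 2, $S$ is Shannon entropy, and $U$ is uniform on $[0,1]$.

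We use the following classes $\mathcal T$ of bijections $\mathbb R^d\to\mathbb R^d$, $d\ge1$:

- the $C^\infty$ diffeomorphisms;
- the $C^1$ diffeomorphisms;
- for $0<\alpha\le1$, the class $\mathcal T_\alpha$ of bijections that are locally $\alpha$-Hölder together with their inverses.

**Definition 1 ($\mathcal T$-Entropy).** A $\mathcal T$-entropy assigns a real number $H(X)$ to the law of every RV $X$, with $H(0)=0$ for the constant $0\in\mathbb R$, such that:

- **(A1) Invariance.** $H(\varphi(X))=H(X)$ for $\varphi\in\mathcal T$.
- **(A2) Submodularity.** $H(X,Z)+H(Y,Z)\ge H(X,Y,Z)+H(Z)$.
- **(A3) Additivity.** $H(X,Y)=H(X)+H(Y)$ if $X$ and $Y$ are independent.

We write $I(X;Y)=H(X)+H(Y)-H(X,Y)$.

**Remark 1.** Axioms A2 and A3 follow from subadditivity and the data processing inequality for Markov chains, which are P6 and P9 in the list of Ghosh and Motani. The condition $H(0)=0$ loses no generality, since subtracting $d\cdot H(0)$ on $\mathbb R^d$ preserves A1–A3.

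**Definition 2 (Profile).** The profile of $X$ is the sequence $h_X(n)=S(\lfloor2^nX\rfloor)$, $n\ge0$, with floors taken coordinatewise. Its increments lie in $[0,d]$. The lower and upper limits of $h_X(n)/n$ are the lower and upper information dimensions of Rényi (1959).

**Definition 3 (Slope).** Let $\mathcal L$ be the space of real sequences with bounded increments. A slope is a linear map $\Lambda:\mathcal L\to\mathbb R$ such that
$$\liminf_n a_n/n\le\Lambda(a)\le\limsup_n a_n/n .$$
The limit of $a_n/n$ along a free ultrafilter is an example.

**Definition 4 (ID-Entropy).** If $X$ has law $\mu$, its local dimension at $x$ is
$$\dim_X(x)=\lim_{\epsilon\to0}\frac{\log\mu(B(x,\epsilon))}{\log\epsilon}.$$
When this limit exists $\mu$-almost everywhere, the ID-Entropy is $\hbar(X)=\mathbb E[\dim_X(X)]$.

Ghosh and Motani define local dimension topologically, for locally Euclidean supports. The two definitions agree for laws with a positive density on finitely many disjoint compact smooth manifolds. Definition 4 also applies to fractal laws.

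### 3.2 The Classification and Its Properties

**Theorem 1 (Classification).** *A functional $H$ is a $C^1$-entropy if and only if there are a constant $c\ge0$ and a slope $\Lambda$ such that*
$$H(X)=c\,\Lambda(h_X)\qquad\text{for every RV }X .$$
*Here $c=H(U)$, and $\Lambda$ is unique if $c>0$. The $\mathcal T_1$-entropies are the same functionals.*

Call $H$ *normalized* if $H(U)=1$.

**Corollary 1.1 (Uniqueness).** *The values that normalized $C^1$-entropies take at $X$ form exactly the closed interval between the lower and upper information dimensions of $X$. If $\hbar(X)$ exists, they all equal $\hbar(X)$.*

**Corollary 1.2 (No Borel Formula).** *No nonzero $C^1$-entropy is a Borel function of the law in the weak topology, even for laws on $[0,1]$.*

**Remark 2.** The axioms do not mention quantization, logarithms or scale, yet they determine $H(X)$ precisely when the information dimension exists. Corollary 1.2 explains why explicit notions of dimension are either undefined on some laws or violate one of Shannon's rules.

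**Remark 3.** The formula shows that a normalized $C^1$-entropy satisfies $0\le H(X)\le d$, and $H(f(X))\le H(X)$ for Lipschitz $f$. It also satisfies $I(X;Z)\le I(X;Y)$ when $Z=f(Y,N)$, with $f$ Lipschitz and $N$ independent of $(X,Y)$. Indeed, $I(X;Z)\le I(X;(Y,N))=I(X;Y)$.

### 3.3 Connection to Entropy Rate

Theorem 1 rests on a discrete statement. A *source* is a random sequence $\xi=(\xi_1,\xi_2,\dots)$ over a finite alphabet, with profile $h_\xi(n)=S(\xi_1,\dots,\xi_n)$. A tuple of sources is a source over the product alphabet.

Write $\eta\preceq\xi$ if there are nonnegative integers $r_n=o(n)$ such that, for every $n$, the word $(\eta_1,\dots,\eta_n)$ is almost surely a function of $(\xi_1,\dots,\xi_{n+r_n})$.

**Theorem 2 (Sources).** *Let $G$ assign a real number to the law of every source. Suppose that $G$ satisfies A2 and A3, and that $G(\eta)\le G(\xi)$ whenever $\eta\preceq\xi$. Then there are $c\ge0$ and a slope $\Lambda$ such that $G(\xi)=c\,\Lambda(h_\xi)$ for all $\xi$.*

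**Remark 4.** The usual argument by typical sequences does not suffice here. A fixed number of independent copies of a source may be atypical at infinitely many scales, almost surely. We instead use a one-time pad to separate the content of a code from its random length. An expansion property of the torus then shows that only the expected length matters.

## 4 Perspectives on the Classification

### 4.1 Rougher Maps: Limits of Robustness

**Theorem 3.** *(a) For $\alpha<1$, the only $\mathcal T_\alpha$-entropy is zero. Hence no nonzero entropy is invariant under all homeomorphisms.*

*(b) The only $C^1$-entropy with $I(X;Z)\le I(X;Y)$ for every Markov chain $X\to Y\to Z$ is zero.*

**Remark 5.** Ghosh and Motani state these two properties under assumptions on the supports. Theorem 3 shows that no other definition could remove such assumptions. On the Hölder scale, Lipschitz robustness is exactly the most that can be had.

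### 4.2 Smoother Maps: A Second Entropy

Call $X$ *piecewise smooth* if its law is a countable mixture $\sum_jp_j\mu_j$, where $\mu_j$ has a density on a smooth embedded submanifold of dimension $k_j$. For any RV $X$, define
$$\rho(X)=\inf\ \mathbb E[\operatorname{rank}df_W].$$
The infimum is over *presentations* of $X$. A presentation consists of a countable disjoint union $M$ of smooth manifolds, a random point $W\in M$, and a $C^\infty$ map $f$ such that $f(W)$ has the law of $X$.

**Theorem 4.** *Let $H$ be a $C^\infty$-entropy and $c=H(U)$.*

*(a) If $X$ is piecewise smooth, then $H(X)=c\,\hbar(X)=c\sum_jp_jk_j$.*

*(b) Whenever $\hbar(X)$ exists, $H(X)\ge c\,\hbar(X)$.*

*(c) The functional $\rho$ is a normalized $C^\infty$-entropy. It equals $1$ on the Cantor distribution, whose ID-Entropy is $1/\log3$.*

**Remark 6.** By part (c), $C^1$ cannot be replaced by $C^\infty$ in Theorem 1. By part (a), the difference does not show on data with densities on manifolds.

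### 4.3 Consequences for Bottleneck Criteria

**Corollary 4.1 (Networks).** *Let $X$ have a density on $\mathbb R^d$. Let $T=f(X)$ be a layer of a feedforward network whose activation is either ReLU or real-analytic. For every $C^\infty$-entropy and every finite-valued label $Y$,*
$$I(X;T)=H(T)=H(U)\,\mathbb E[\operatorname{rank}Df(X)],\qquad I(T;Y)=0 .$$

**Remark 7.** Under our axioms, compression in a deterministic network can only mean loss of Jacobian rank. Moreover, one finite entropy cannot measure both compression and relevance to a class label. Relevance must enter separately, for instance through the exact-fit constraint that Ghosh and Motani use.

## 5 Related Work

The closest precedent is the theorem of Aczél, Forte and Ng (1974) for finite alphabets. Csiszár (2008) surveys such characterizations, and Baez, Fritz and Leinster (2011) and Li (2023) give categorical ones. For stationary ergodic processes, Ornstein and Weiss (2007) single out the entropy rate by a different principle, finite observability. We know of no earlier classification for arbitrary random vectors.

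Information dimension has operational characterizations in rate-distortion theory (Kawabata and Dembo 1994) and analog compression (Wu and Verdú 2010). Its Lipschitz monotonicity and Shannon-type properties are known (see Geiger and Koch 2019), and they give the easy direction of Theorem 1. Its relation to local dimension goes back to Young (1982), and Vigneaux (2022) studies mixtures over manifolds. Patel and Shwartz-Ziv (2024) use average Jacobian rank as a measure of compression. Our contribution is the converse: the axioms allow nothing else.

The proofs borrow several tools. These are Shannon's one-time pad, bounds for one-to-one codes (Leung-Yan-Cheong and Cover 1978), the extraction of fair bits (Elias 1972), and the extension theorem of Whitney (1934). Expansion of the torus is due to Margulis (1973) and Gabber and Galil (1981). Its use to determine an invariant positive functional comes from work on the Banach–Ruziewicz problem (Rosenblatt 1981).

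## 6 Examples and Discussions

**Without A1:** The functional $S(\lfloor X\rfloor)$ satisfies A2 and A3.

**Without A2:** Apply a slope to the logarithm of the number of possible values of $\lfloor2^nX\rfloor$. The result is $C^1$-invariant, additive and subadditive. It gives the value $1$ both to $U$ and to an equal mixture of $U$ and an atom, so it is not of the form in Theorem 1. Submodularity therefore cannot be weakened to subadditivity.

**Without A3:** If $H$ is a normalized $C^1$-entropy, then $\min(H,1)$ satisfies A1 and A2.

## 7 Reflections

ID-Entropy was introduced as a structural alternative to statistical measures of information. Theorem 1 shows that it is also what Shannon's rules produce once finiteness and freedom from coordinates are required. The relevant structure turns out to be metric, since topological invariance is impossible.

One range remains open. For finite $r>1$, we do not know whether $C^r$ invariance forces the formula of Theorem 1 on fractal laws. Parts (a) and (b) of Theorem 4 do hold in that range.

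# Appendix

The letter $C$ denotes deterministic constants that may change from line to line.

## A Two Lemmas

**Lemma 1.** *Let $H$ be a $\mathcal T$-entropy. Let $f:\mathbb R^d\to\mathbb R^m$ be a map whose shear $(x,y)\mapsto(x,y+f(x))$ lies in $\mathcal T$. Then*
$$H(X,f(X))=H(X),\qquad 0\le H(f(X))\le H(X),\qquad 0\le I(f(X);Y)\le I(X;Y).$$

*Proof.* Constants have entropy zero by translation invariance and A3. Hence $H(X,f(X))=H(X,0)=H(X)$. In particular, repeating coordinates does not change $H$, and by A1 neither does permuting them.

Taking $Y=X$ in A2 now gives $H(X,Z)\ge H(Z)$ for all $X,Z$. The choices $Z=f(X)$ and $Z=0$ prove the second claim. The same two choices in A2 prove the third. ∎

Let $\Omega=\mathbb R^2/\mathbb Z^2$ carry Lebesgue measure. Put $T_1(x,y)=(x+y,y)$ and $T_2(x,y)=(x,x+y)$. Both maps preserve the measure.

**Lemma 2.** *Every real $f\in L^\infty(\Omega)$ can be written as*
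$$f=\int f+\sum_{i=1}^2\big(g_i-g_i\circ T_i^{-1}\big),\qquad\|g_i\|_\infty\le512\|f\|_\infty .$$

*Proof.* Let $u$ have mean zero and $\|u\|_2=1$, and put $\delta=\max_i\|u-u\circ T_i\|_2$. Then $w=|\hat u|^2$ is a probability measure on $\mathbb Z^2\setminus\{0\}$. Composition with $T_i$ permutes the Fourier coefficients by the transposed matrix, and $T_1,T_2$ are transposes of each other. Thus
$$|w(E)-w(T_i^{\pm1}E)|\le2\delta\qquad\text{for all }E\subset\mathbb Z^2 .$$

The quadrant $P=\{(m,n):m>0,\ n\ge0\}$ contains the disjoint sets $T_1P$ and $T_2P$. So $w(P)\ge2w(P)-4\delta$, that is, $w(P)\le4\delta$. The same bound holds for the other three rotations of $P$ by right angles, using $T_1^{-1},T_2^{-1}$ for two of them. The four quadrants partition $\mathbb Z^2\setminus\{0\}$, so $\delta\ge1/16$.

Applying this to a centered indicator function gives
$$\big\|1_E-|E|\big\|_1=2|E|(1-|E|)\le512\sum_i\|1_E-1_E\circ T_i\|_1$$
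for measurable $E\subset\Omega$. Integrating over the level sets $E=\{u>t\}$, we get
$$\Big\|u-\int u\Big\|_1\le512\sum_i\|u-u\circ T_i\|_1\qquad\text{for all real }u\in L^1 .$$

Therefore $(u-u\circ T_1,\ u-u\circ T_2)\mapsto\int(f-\int f)\,u$ is a well-defined linear form on a subspace of $L^1\oplus L^1$, of norm at most $512\|f\|_\infty$. By Hahn–Banach it is represented by a pair $(g_1,g_2)$ with the stated bound. Since $\int g_i\,(u\circ T_i)=\int(g_i\circ T_i^{-1})\,u$ for every $u$, the identity follows. ∎

## B Proof of Theorem 2

Call two sources *equivalent* if each is $\preceq$ the other. Equivalent sources have the same value of $G$. By A3, constant sources have value zero, so $G\ge0$. As in Lemma 1, A2 shows that
$$J(\xi;\eta)=G(\xi)+G(\eta)-G(\xi,\eta)$$
is nonnegative, and monotone in each argument under $\preceq$.

Divide time into the blocks $((k-1)^2,k^2]$, of lengths $2k-1$. Suppose that $w=(w_k)$ is a random sequence in which $w_k$ lies in a fixed set of at most $2^{Ck}$ elements. We regard $w$ as a source by writing $w_k$ into block $k$, over a large enough alphabet. All injective ways of doing so are equivalent. If $w'_1,\dots,w'_k$ are always determined by $w_1,\dots,w_{k+C}$, then $w'\preceq w$.

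Such a sequence is a *label* if its $k$-th set has at most $(k+1)^C$ elements.

**Step 1: Labels are free.** Let $\omega$ be a source of independent fair bits, and put $c=G(\omega)$. If $\zeta$ is a binary source independent of $\omega$, then
$$G(\zeta)+c=G(\zeta,\omega)=G(\zeta\oplus\omega,\omega)\le2c .$$
So every binary source has $G\le c$.

Take $N$ independent copies of a label $L$. Their $k$-th terms need $O(N\log(k+1))$ bits in all. They therefore fit into block $k+k_0$ of one binary source, for some $k_0$ independent of $k$. Hence $N\,G(L)\le c$ for every $N$, and $G(L)=0$. By monotonicity and subadditivity, adjoining a label never changes $G$.

It follows that if $\zeta$ and $\zeta'$ are independent sources and $L$ is any label, possibly dependent on both, then
$$\xi\preceq(\zeta,L),\quad\xi'\preceq(\zeta',L)\quad\Longrightarrow\quad G(\xi,\xi')=G(\xi)+G(\xi').\tag{1}$$
Indeed, $0\le J(\xi;\xi')\le J((\zeta,L);(\zeta',L))=J(\zeta;\zeta')=0$.

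**Step 2: Random lengths add.** A *schedule* is a random sequence of integers $0\le\tau_k\le Ck$. Every schedule is a label. A *tape* is a random sequence of strings $\zeta_k\in\{0,1\}^{Ck}$, and it is *fair* if all its bits are independent and fair. We always take tapes long enough for the schedules in use.

Let $\zeta|\tau$ be the sequence whose $k$-th term is the first $\tau_k$ bits of $\zeta_k$. Define
$$\Phi(\tau)=G(\omega|\tau),\qquad\omega\text{ a fair tape independent of }\tau .$$
This depends only on the law of $\tau$. It vanishes if $\tau_k\le C\log(k+1)$, because $\omega|\tau$ is then a label.

For schedules $\tau,\sigma$ with any joint law,
$$\Phi(\tau+\sigma)=\Phi(\tau)+\Phi(\sigma).\tag{2}$$
To see this, take fair tapes $\omega,\omega'$ independent of each other and of $(\tau,\sigma)$. The termwise concatenation of $\omega|\tau$ and $\omega'|\sigma$ has the law that defines $\Phi(\tau+\sigma)$. With the label $\tau$ adjoined, it is equivalent to the pair $(\omega|\tau,\ \omega'|\sigma)$. Now apply (1).

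**Step 3: The length may depend on the content.** For a tape $\zeta$ and a schedule $\tau$ with any joint law,
$$G(\zeta|\tau)\le\Phi(\tau),\qquad\text{with equality if }\zeta\text{ is fair}.\tag{3}$$
Take a fair tape $\omega$ independent of $(\zeta,\tau)$. Then $\zeta\oplus\omega$ is also fair and independent of $\tau$. By (1), equivalence and subadditivity,
$$G(\zeta|\tau)+\Phi(\tau)=G(\zeta|\tau,\ \omega|\tau)=G\big((\zeta\oplus\omega)|\tau,\ \omega|\tau\big)\le2\Phi(\tau).$$
If $\zeta$ is fair, then $\zeta\oplus\omega$ and $\omega$ are independent, and (1) makes the last inequality an equality.

**Step 4: Only expected lengths matter.** Let $\mathcal V$ be the space of sequences $f=(f_k)$ of real functions in $L^\infty(\Omega)$ with $\|f_k\|_\infty=O(k)$. For $f\ge0$, set $\Phi(f)=\Phi(\lfloor f\rfloor)$.

The schedule $\lfloor f+g\rfloor-\lfloor f\rfloor-\lfloor g\rfloor$ takes values in $\{0,1\}$, so by (2) this functional is additive on the positive cone. It extends to an additive monotone functional on $\mathcal V$. Approximating real scalars by rationals shows that the extension is linear. Since $\Phi$ depends only on laws, $\Phi(f\circ T_i^{-1})=\Phi(f)$ for $f\ge0$, and hence for all $f\in\mathcal V$.

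Apply Lemma 2 to each $f_k$. The maps $T_i$ and the constant $512$ do not depend on $k$, so the two resulting sequences $g_1,g_2$ lie in $\mathcal V$. Therefore $\Phi(f)=\Phi\big((\int f_k)_k\big)$.

Every schedule has the same law as a schedule defined on $\Omega$. Writing $\lambda$ for the restriction of $\Phi$ to deterministic sequences, we obtain
$$\Phi(\tau)=\lambda\big((\mathbb E\tau_k)_k\big).\tag{4}$$
The functional $\lambda$ is linear and monotone. It vanishes on sequences of size $O(\log(k+1))$, and $\lambda((2k-1)_k)=c$.

**Step 5: Coding an arbitrary source.** Let $w_k$ be the $k$-th block of a source $\xi$. It lies in a set of $M_k\le2^{Ck}$ elements. Put
$$s_k=S(w_k\mid w_1,\dots,w_{k-1})=h_\xi(k^2)-h_\xi((k-1)^2).$$
We show that $G(\xi)=\lambda(s)$.

Given the earlier blocks, list the possible values of $w_k$ by decreasing conditional probability $p_0\ge p_1\ge\cdots$, breaking ties by a fixed rule. Let $R_k$ be the index of the actual value. The sequence $(R_k)$ is equivalent to $\xi$, and
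$$s_k-\log(1+\ln M_k)\le\mathbb E\log(R_k+1)\le s_k.\tag{5}$$
The upper bound follows from $(i+1)p_i\le1$. The lower bound is Gibbs' inequality against the distribution proportional to $1/(i+1)$.

*Upper bound.* Let $\tau_k=\lceil\log(R_k+1)\rceil$. Let $\zeta_k$ list the binary digits of $R_k$, least significant first, padded with zeros. Then $\xi\preceq\zeta|\tau$ and $\mathbb E\tau_k\le s_k+1$. By (3) and (4), $G(\xi)\le\lambda(s)$.

*Lower bound.* Take variables $V_k$ uniform on $(0,1)$, independent of each other and of $\xi$. Put
$$m_k=\#\{i:p_i>V_k\,p_{R_k}\}\ \ge\ R_k+1 .$$
Given everything generated before block $k$, the pair $(R_k,V_kp_{R_k})$ is uniform on $\{(i,t):0<t<p_i\}$. So, given also $m_k$, the index $R_k$ is uniform on $\{0,\dots,m_k-1\}$.

Split this set into consecutive intervals whose lengths are the distinct powers of two that sum to $m_k$. Now let $2^{\tau_k}$ be the length of the interval containing $R_k$. Given the past, $m_k$ and $\tau_k$, the residue $R_k\bmod2^{\tau_k}$ is uniform. Let $\zeta_k$ consist of the $\tau_k$ bits of this residue, followed by fresh fair bits. Each $\zeta_k$ is uniform given the past, so $\zeta$ is fair. Also $\zeta|\tau\preceq(\xi,\tau)$.

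Given $m_k$, the mean of $\log m_k-\tau_k$ is the entropy of the choice of interval, which is at most $\log(1+\log M_k)$. With (5), this gives $\mathbb E\tau_k\ge s_k-C\log(k+1)$. By (3) and (4),
$$G(\xi)=G(\xi,\tau)\ge G(\zeta|\tau)=\Phi(\tau)\ge\lambda(s).$$

**Step 6: The functional is a slope.** For $a\in\mathcal L$, put $\Lambda_0(a)=\lambda\big((a_{k^2}-a_{(k-1)^2})_k\big)$. This is linear, vanishes on bounded sequences, and takes the value $c$ at $a_n=n$. By Step 5, $G(\xi)=\Lambda_0(h_\xi)$.

Suppose that $a$ is bounded below. Choose an integer $K>1+\sup_n|a_{n+1}-a_n|$, and set
$$q_n=Kn,\qquad p_n=Kn+\lfloor a_n-a_0\rfloor .\tag{6}$$
Both sequences start at zero and increase with bounded increments. Fix one sequence of fair bits, and let $u^p$ and $u^q$ be the sources that reveal its first $p_n$ and $q_n$ bits by time $n$. Their profiles are $p$ and $q$.

For some constant $r$ we have $p_{n+r}\ge q_n$ for all $n$, so $u^q\preceq u^p$. Since $a-(p-q)$ is bounded,
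$$\Lambda_0(a)=G(u^p)-G(u^q)\ge0 .$$

For general $a$, apply this to $a_n-tn$ with $t<\liminf a_n/n$, and to $tn-a_n$ with $t>\limsup a_n/n$. We get
$$c\liminf a_n/n\le\Lambda_0(a)\le c\limsup a_n/n .$$
So $\Lambda_0=c\Lambda$ for a slope $\Lambda$, which is arbitrary if $c=0$. ∎

## C Proofs of Theorem 1 and Corollaries 1.1–1.2

### Proof of Theorem 1

**Sufficiency.** For each $n$, the functional $h_X(n)$ satisfies A2 and A3, and slopes preserve these relations. If $f$ is locally Lipschitz, then $\lfloor2^nf(X)\rfloor$ takes a bounded number of values given $\lfloor2^nX\rfloor$. Thus $h_{f(X)}\le h_X+C$. It follows that $c\Lambda(h_X)$ is a $\mathcal T_1$-entropy, and every $\mathcal T_1$-entropy is a $C^1$-entropy.

**From vectors to sources.** Let $H$ be a $C^1$-entropy. We use the following case of Whitney's extension theorem. If a map $f$ on a bounded subset of $\mathbb R^d$ satisfies $|f(x)-f(y)|\le C|x-y|^\beta$ for some $\beta>1$, then it extends to a $C^1$ map on $\mathbb R^d$. (Extend it to the closure and prescribe the derivative zero there.) Call such a map *flat*. By Lemma 1, flat maps do not increase $H$.

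Let $b>1$ and let $A$ be a finite alphabet. A *$b$-embedding* is a map $e:A^{\mathbb N}\to\mathbb R^m$ such that
$$C^{-1}b^{-n}\le|e(x)-e(y)|\le Cb^{-n}$$
whenever $x$ and $y$ first differ at index $n$. To construct one, choose $q$ with $b^q\ge3$ and use the coordinates
$$\sum_{n\equiv j\ (\mathrm{mod}\ q)}b^{-n}\,1[x_n=a],\qquad a\in A,\ 0\le j<q .$$
A pair of $b$-embeddings is a $b$-embedding for the product alphabet.

Suppose that $\eta\preceq\xi$, that $e$ is a $b$-embedding, and that $e'$ is a $b'$-embedding with $b'>b$. Outside a null set, agreement of two values of $\xi$ up to index $n$ forces agreement of $\eta$ up to index $n-o(n)$. So $e'(\eta)$ is a flat function of $e(\xi)$, with any exponent $1<\beta<\log b'/\log b$. Hence
$$H(e'(\eta))\le H(e(\xi)).\tag{7}$$

Define $G(\xi)$ as the infimum of $H(e(\xi))$ over all $b$-embeddings with $1<b<2$. By (7), $H(e_b(\xi))\to G(\xi)$ as $b\uparrow2$, for every choice of $b$-embeddings $e_b$. Using tuples of embeddings, we see that $G$ inherits A2 and A3. By (7) it is monotone under $\preceq$. Theorem 2 gives $G(\xi)=c\Lambda(h_\xi)$.

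**Upper bound.** Translation and scaling preserve $H(X)$ and change $h_X$ by a bounded sequence. We may therefore assume $X\in[0,1)^d$. Let $\xi_n\in\{0,1\}^d$ be the $n$-th binary digits of $X$, so that $h_\xi=h_X$. For $b<2$, the vector $X$ is a flat function of $e_b(\xi)$. Thus $H(X)\le G(\xi)=c\Lambda(h_X)$.

**Lower bound.** Digits are not continuous functions of $X$, but a small amount of side information repairs this. Put $L_n=\xi_n$ when $n$ is a square, and $L_n=0$ otherwise. Then $h_L(n)\le d\sqrt n$, so $G(L)=0$. For a $2$-embedding $e$, (7) gives $H(e(L))=0$. Hence $H(X,e(L))=H(X)$.

Consider two points $x,y\in[0,1)^d$ at which the values of $(X,e(L))$ are within $2^{-n}$ of each other. Their sequences $L$ agree up to index $n-C$. Let $m$ be the largest square not exceeding $n-C$, so that $m=n-O(\sqrt n)$. The integers $\lfloor2^mx_i\rfloor$ and $\lfloor2^my_i\rfloor$ differ by at most one. They have the same parity, which is recorded in $L_m$. So they are equal, and $x$ and $y$ share their first $m$ digits.

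Fix $0<\theta<1$, and let $\eta_n=\xi_{\lfloor\theta n\rfloor}$, with $\xi_0=0$. The values of $\eta$ at $x$ and $y$ agree up to index $m/\theta$. For $2^\theta<b<2$, it follows that $e_b(\eta)$ is a flat function of $(X,e(L))$, with any exponent $1<\beta<(\log b)/\theta$. Since $h_\eta(n)=h_X(\lfloor\theta n\rfloor)\ge h_X(n)-d(1-\theta)n-d$, we obtain
$$H(X)\ge H(e_b(\eta))\ge G(\eta)\ge c\Lambda(h_X)-cd(1-\theta).$$
Letting $\theta\uparrow1$ proves the formula.

**Uniqueness.** Since $h_U(n)=n$, we have $c=H(U)$. Every nondecreasing integer sequence $p\in\mathcal L$ with $p_0=0$ is the profile of an RV: at binary position $n$, use fair bits in $p_n-p_{n-1}$ coordinates and zeros in the others. By the decomposition (6), such sequences span $\mathcal L$ modulo bounded sequences. So $H$ determines $c\Lambda$. ∎

### Proof of Corollary 1.1

Ultrafilter limits along suitable subsequences attain the lower and upper limits of $h_X(n)/n$. Convex combinations of these two slopes attain all values in between.

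The second claim follows from the known fact that $h_X(n)/n\to\hbar(X)$, whose proof we recall. Let $Q_n$ be the dyadic cube of side $2^{-n}$ containing $X$, and let $3Q_n$ be its concentric triple. Then $\mathbb E[\mu(3Q_n)/\mu(Q_n)]\le3^d$. By Markov's inequality and Borel–Cantelli, almost surely for all large $n$,
$$n^{-2}\mu(B(X,2^{-n}))\le\mu(Q_n)\le\mu(B(X,2^{-n}\sqrt d)).$$
So $-n^{-1}\log\mu(Q_n)\to\dim_X(X)$ almost surely. These variables have mean $h_X(n)/n$. They are uniformly integrable, because at most $C2^{nd}$ cubes have positive mass, and hence $\Pr[-\log\mu(Q_n)>nd+t]\le C2^{-t}$. ∎

### Proof of Corollary 1.2

For $E\subset\mathbb N$, let $X_E\in[0,1]$ have independent fair binary digits at the positions in $\bigcup_{k\in E}(k!,(k+1)!]$, and zeros elsewhere. Its law depends continuously on $E\in\{0,1\}^{\mathbb N}$. By Theorem 1, $m(E)=H(X_E)$ is finitely additive, vanishes on finite sets, and has $m(\mathbb N)=c$.

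If $H$ is Borel, then $m$ is Borel and is unchanged by finite modifications of $E$. By the topological zero-one law (Kechris 1995, Theorem 8.47), $m$ equals a constant $v$ on a comeager set. For $q\ge2$, each color class of a generic $q$-coloring of $\mathbb N$ lies in this set, because passing to a color class is a continuous open map. Thus $2v=c=3v$, and $c=0$. ∎

## D Proofs of Theorems 3–4 and Corollary 4.1

For $b>2$, let $Y_b=\sum_nb^{-n}\omega_n$, where $\omega$ is one fixed source of fair bits. This is a $b$-embedding of $\omega$, so $\hbar(Y_b)=1/\log b$. Up to scaling, $Y_3$ has the Cantor distribution.

### Proof of Theorem 3

In both parts $H$ is a $C^1$-entropy, so $H(Y_b)=c/\log b$.

(a) Take $b=3^{1/\alpha}$. Then $Y_3=f(Y_b)$ for an $\alpha$-Hölder function $f$, which extends to $\mathbb R$ by $x\mapsto\inf_y\big(f(y)+C|x-y|^\alpha\big)$. Its shear lies in $\mathcal T_\alpha$. Lemma 1 gives $c/\log3\le c\alpha/\log3$, so $c=0$.

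(b) The chain $Y_3\to Y_9\to Y_3$ is Markov. Hence $H(Y_3)=I(Y_3;Y_3)\le I(Y_3;Y_9)\le H(Y_9)$, and again $c=0$. ∎

### Proof of Theorem 4

**(a)** Let $\chi(t)=e^{2\pi it}\in\mathbb R^2$. Take a real RV $X$, rescaled into $[0,1/4]$ and independent of $U$. The pairs $(X,\chi(U))$ and $(\chi(X+U),\chi(U))$ are smooth functions of each other, and $\chi(X+U)$ has the law of $\chi(U)$. Additivity and subadditivity give $H(X)\le H(\chi(U))$. Hence $0\le H\le Cd$ on $\mathbb R^d$.

Any $N$ independent copies of a finite-valued RV are a smooth function of a single real RV. So finite-valued RVs have entropy zero. The proof of (1) now applies to smooth functions, with finite-valued RVs in place of labels.

Let $X,X'\in\mathbb R^d$ be independent. Let $B,B'$ be indicators of disjoint events of probabilities $p,q$, with $(B,B')$ independent of $(X,X')$. Put $\phi_X(p)=H(BX)$. Once $(B,B')$ is adjoined, $BX+B'X'$ and $(BX,B'X')$ are smooth functions of each other. By (1),
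$$H(BX+B'X')=\phi_X(p)+\phi_{X'}(q).$$
Taking $X'$ with the law of $X$ shows that $\phi_X$ is additive. It is nonnegative, so $\phi_X(p)=pH(X)$. Taking $q=1-p$ then shows that $H$ is affine in the law. Being affine and bounded on laws in $\mathbb R^d$, it is continuous in total variation.

The uniform law on a cube in $\mathbb R^k$ has entropy $ck$. Every compactly supported law with a density is a total variation limit of finite mixtures of such laws, so it has entropy $ck$ too. Splitting each $\mu_j$ among countably many relatively compact pieces of charts gives $H(\mu_j)=ck_j$. Hence $H(X)=c\sum_jp_jk_j$.

Finally, at $\mu_j$-almost every $x$, the differentiation theorem for measures shows that both $\mu_j(B(x,\epsilon))/\mu(B(x,\epsilon))$ and $\mu_j(B(x,\epsilon))/\epsilon^{k_j}$ have positive finite limits. So $\dim_X(x)=k_j$ there, and $\hbar(X)=\sum_jp_jk_j$.

**(b)** We may assume $\hbar(X)>0$. Fix a small $\epsilon>0$, and put $k=\lfloor N(\hbar(X)-\epsilon)\rfloor$. The local dimension of $N$ independent copies of $X$ is the sum of their local dimensions. It exceeds $k+1$ with probability tending to one.

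For large $N$, we can therefore condition the copies on an event of probability at least $1-\epsilon$ so that their conditional law $\nu$ satisfies $\nu(B(x,r))\le Cr^{k+1}$ for all $r$ and $\nu$-almost all $x$. Then $\iint|x-y|^{-k}\,d\nu\,d\nu<\infty$. A compactly supported measure with this property has an absolutely continuous projection onto almost every $k$-plane (Mattila 1995, Theorem 9.7). By affinity, Lemma 1 and part (a),
$$N\,H(X)\ge(1-\epsilon)H(\nu)\ge(1-\epsilon)\,ck .$$
Let $N\to\infty$ and then $\epsilon\to0$.

**(c)** Clearly $0\le\rho\le d$ and $\rho(0)=0$. The chain rule gives A1.

We use one observation about level sets. Let $F:M\to\mathbb R^m$ be smooth, and suppose that $F(W)=y$ almost surely. For $K\subset\{1,\dots,m\}$, let $N_K$ be the submanifold on which $F_i=y_i$ for $i\in K$ and the differentials $dF_i$, $i\in K$, are independent. Place $W$ in the first $N_K$ for which these differentials form a basis of the span of all the $dF_i$ at $W$. Then $W$ becomes a random point of $\bigsqcup_KN_K$, and the tangent space there is $\ker dF_W$.

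*Submodularity.* Let $(f,W)$ present the tuple $(X,Y,Z)$. Let $(g,W')$ present a subtuple, obtained by a coordinate projection $\pi$. Couple $W$ and $W'$ so that $\pi f(W)=g(W')$, and apply the observation to $F(w,w')=\pi f(w)-g(w')$. On the resulting manifold, $(w,w')\mapsto f(w)$ is a new presentation of the tuple. No subtuple has larger rank than before, and the chosen subtuple has rank at most $\operatorname{rank}dg_{W'}$.

Doing this twice gives one presentation that is within $\epsilon$ of optimal for both $(X,Z)$ and $(Y,Z)$. Rank is submodular in the rows of a matrix, so A2 follows as $\epsilon\to0$.

*Additivity.* Let $X$ and $Y$ be independent. Product presentations give $\rho(X,Y)\le\rho(X)+\rho(Y)$. Conversely, suppose that $(X,Y)=(f(W),g(W))$. Then
$$\operatorname{rank}d(f,g)=\operatorname{rank}dg+\operatorname{rank}\big(df|_{\ker dg}\big).$$
The first term has mean at least $\rho(Y)$. For almost every $y$, conditioning on $Y=y$ leaves the law of $X$ unchanged. The observation, applied to $g$, turns this conditional law of $W$ into a presentation of $X$ with rank equal to the second term. So the second term has mean at least $\rho(X)$.

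*Values.* The critical values of a real $C^\infty$ function form a set of Hausdorff dimension zero (Federer 1969, Theorem 3.4.3). The laws of $U$ and $Y_3$ give no mass to such sets. Every presentation of either variable therefore has rank one almost surely, and $\rho(U)=\rho(Y_3)=1$. ∎

### Proof of Corollary 4.1

The map $f$ is piecewise affine or analytic. Outside a closed null set, it is smooth and has locally constant rank. By the constant rank theorem, $T$ is piecewise smooth with $\hbar(T)=\mathbb E[\operatorname{rank}Df(X)]$. Likewise $(X,T)$ is piecewise smooth, with $\hbar(X,T)=d=\hbar(X)$. Theorem 4(a) gives the first identity. For the second, finite-valued RVs have entropy zero, so $0\le I(T;Y)\le H(Y)=0$. ∎
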